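# Minimax Limits of Gap-Free Sparse Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gap-free analysis judges estimated canonical directions by their mass outside an enlarged canonical space. We determine how far sparsity can improve such bounds. Consider $N$ sub-Gaussian observations of two $d$-dimensional vectors with well-conditioned covariances. Suppose the top $L$ pairs of directions involve at most $s$ variables on each side, the $L$-th canonical correlation $\rho_L$ is at least $\rho$, and at most $m$ further correlations exceed $(1-\delta)\rho_L$. For fixed $L<s$, $d\ge L+3$ and $\rho,\delta\le1/2$, the minimax squared error has order

$$
\min\left\{1,\frac{h(d)+\sqrt{h(m)\min(d,\nu)}}{\nu}\right\},\qquad \nu=N\delta^2\rho^2,\quad h(m)=(s\wedge m)\log\frac{em}{s\wedge m}.
$$

When $d\ge\nu\ge1$, a single near-tie forces an error of order at least $\nu^{-1/2}$. When $m$ is unrestricted, the rate is the geometric mean of the usual sparse and dense rates. One exhaustive-search estimate attains the rate without knowing $\delta$, $\rho$ or $m$.

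## 1. Introduction

Many studies record two large sets of measurements on each subject. Canonical correlation analysis (Hotelling, 1936) summarizes their dependence through a few pairs of linear combinations. Its classical theory needs a gap after the last canonical correlation of interest, but in practice successive correlations are often very close.

Chen and Zhu (2024) documented this on three image data sets and developed a distributed algorithm with gap-free guarantees. Building on Allen-Zhu and Li (2017) and Chen et al. (2022), they charge an estimate only for its mass on directions whose correlations are at most $(1-\delta)\rho_L$. Their Corollaries 3 and 6, combined with matrix concentration, give a squared error of order $d\log^2d/(N\delta^2\rho_L^2)$. This is the familiar bound with the gap replaced by $\delta\rho_L$. They suggest sparsity as a way to extend the theory to ultrahigh dimensions. One would then expect $d$ to be replaced by $s\log(ed/s)$, where $s$ counts the active variables.

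Earlier work bearing on this expectation falls into two groups. The first assumes both sparsity and a gap. The closest result is that of Gao et al. (2015), who obtained the rate $s\log(ed/s)/(N\rho_L^2)$ for fixed $L$. They showed that the remaining directions, which may be dense, do not affect the rate when $\rho_{L+1}$ is a small fraction of $\rho_L$. Gaps also underlie the estimation bounds of Vu and Lei (2013), Gao et al. (2017), Fu and Jiang (2026) and Kumar et al. (2026).

The second group dispenses with the gap. Gu et al. (2026) give nearly optimal bounds for streaming principal component analysis without sparsity. Lei and Vu (2015) give upper bounds decaying as $N^{-1/2}$ for the variance missed by sparse principal components. These results do not decide whether the fast sparse rate survives under the enlarged-space error.

In this article we show that it does not, and we find the rate that replaces it. Call $\rho_\ell$ a *near-tie* if $\ell>L$ and $\rho_\ell>(1-\delta)\rho_L$. Under the conditions in the abstract, and for $\nu\ge h(d)=s\log(ed/s)$, our result includes the following minimax rates.

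| Number of near-ties | $\nu\le d$ | $\nu\ge d$ |
|---|---|---|
| None | $h(d)/\nu$ | $h(d)/\nu$ |
| At most one | $h(d)/\nu+\nu^{-1/2}$ | $\{h(d)+\sqrt d\}/\nu$ |
| Unrestricted | $\sqrt{h(d)/\nu}$ | $\sqrt{d\,h(d)}/\nu$ |

The lower bound holds for Gaussian data and for every estimate based on the pooled sample. No distributed algorithm can therefore improve on it, whatever its communication budget. The matching estimate penalizes the sample correlation by the inner product of two independently computed residuals. It uses exhaustive search.

For the top pair we also study computation. A semidefinite program has error $O(s\sqrt{\log d/\nu})$. In an ultrahigh-dimensional range with many near-ties, a polynomial improvement in $s$ would solve a sparse spiked matrix problem that is believed to be hard.

Section 2 describes the model and the estimate, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

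We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of nonzero entries. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $a\wedge b=\min(a,b)$. The positive constants $c,C$ may change between appearances. They depend only on $L$ and on the constants $\gamma,K_0$ introduced below.

## 2. Methodology Development

### 2.1 A brief review

We observe $N\ge2$ independent copies of a centered vector $(x,y)\in\mathbb R^d\times\mathbb R^d$. Let $\rho_1\ge\dots\ge\rho_d$ be the singular values of $\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}$. Write the corresponding singular vectors as $\Sigma_x^{1/2}u_\ell^*$ and $\Sigma_y^{1/2}v_\ell^*$. Fix $\gamma\in(0,1/2]$ and $K_0\ge3$. We use two conditions.

**(C1)** The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[\gamma,1]$, and $\|a^{\mathsf T}(x,y)\|_{\psi_2}\le K_0$ for every unit $a\in\mathbb R^{2d}$.

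**(C2)** For some choice of canonical directions, $U^*=(u_1^*,\dots,u_L^*)$ and $V^*=(v_1^*,\dots,v_L^*)$ each have at most $s$ nonzero rows, where $L\le s\le d$.

For Gaussian data, the first part of (C1) implies the second.

Let $L_\delta=\#\{\ell:\rho_\ell>(1-\delta)\rho_L\}$. For $d\times L$ matrices $U,V$ of rank $L$, define

$$
\operatorname{error}_\delta(U,V)=\max\left\{\sup_{u}\frac{\sum_{\ell>L_\delta}(u^{\mathsf T}\Sigma_xu_\ell^*)^2}{u^{\mathsf T}\Sigma_xu},\ \sup_{v}\frac{\sum_{\ell>L_\delta}(v^{\mathsf T}\Sigma_yv_\ell^*)^2}{v^{\mathsf T}\Sigma_yv}\right\},
$$

where $u$ and $v$ range over the nonzero vectors in the column spaces of $U$ and $V$. The error is set to one if either matrix has smaller rank. This is the squared distance of Chen and Zhu (2024) with population inner products. We use these because the sample inner products are degenerate when $d>N$.

Let $\mathcal F_L(d,s,m,\rho,\delta)$ consist of the laws that satisfy (C1), (C2), $\rho_L\ge\rho$ and $L_\delta\le L+m$. The choice $m=0$ imposes a gap, while $m=d-L$ imposes none. With $h$ as in the abstract and $h(0)=0$, put

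$$
\psi(m,\nu)=\min\left\{1,\frac{h(d)+\sqrt{h(m)(d\wedge\nu)}}{\nu}\right\}.
$$

### 2.2 A residual-penalized estimation

With a gap, it is optimal to maximize the sample correlation over sparse directions (Gao et al., 2015). Without a gap, this can be suboptimal even for $d=3$ and $L=s=1$. Take Gaussian data with

$$
\Sigma_x=\Sigma_y=I,\qquad \Sigma_{xy}=\tfrac12(e_1e_1^{\mathsf T}+zz^{\mathsf T}),\qquad z=\big(0,\sqrt{1-N^{-1/2}},N^{-1/4}\big)^{\mathsf T}.
$$

The canonical correlations are $1/2,1/2,0$. The independent coordinate pairs $(x_1,y_1)$ and $(x_2,y_2)$ have correlations $1/2$ and $(1-N^{-1/2})/2$, and all other correlations tend to zero. By the central limit theorem, the sparse maximizer selects the second pair with probability bounded away from zero. Its error is then $N^{-1/2}$, whereas Theorem 2 gives a risk of $O(1/N)$.

The wrong direction loses only $N^{-1/2}$ in correlation, but it violates the eigenvector equation by order $N^{-1/4}$. We therefore penalize that violation. Define

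$$
A=\begin{pmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^{\mathsf T}&0\end{pmatrix},\qquad B=\begin{pmatrix}\Sigma_x&0\\0&\Sigma_y\end{pmatrix}.
$$

The squared norm of a sample residual has a bias of order $d/N$. We avoid it by multiplying residuals from two halves of the sample, a standard device for quadratic functionals (see Bickel and Ritov, 1988).

**Algorithm 1: Residual-penalized sparse canonical correlation analysis.**

1. Discard one observation if $N$ is odd. Compute the sample versions $(\widehat A_j,\widehat B_j)$, $j=1,2$, from the uncentered second moments of two equal halves. Let $\widehat A,\widehat B$ be their averages.
2. Set $\tau=\sqrt{N/d}$ if $d\le N$, and $\tau=0$ otherwise.
3. For $W\in\mathbb R^{2d\times L}$, put $\Lambda=W^{\mathsf T}\widehat AW$ and $R_j=\widehat A_jW-\widehat B_jW\Lambda$.
4. Among all $W$ with at most $2s$ nonzero rows and $W^{\mathsf T}\widehat BW=I_L$, maximize
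$$\operatorname{tr}\Lambda-\tau\operatorname{tr}(R_1^{\mathsf T}R_2).$$
5. Return the upper and lower $d\times L$ blocks $\widehat U,\widehat V$ of a maximizer. If there is none, return arbitrary matrices.

## 3. Theoretical Analysis

### 3.1 Estimation of the top canonical directions

We begin with the lower bound.

**Theorem 1.** *Let $d\ge4$, $2\le s\le d$, $0\le m\le d-1$ and $\rho,\delta\in(0,1/2]$. Every possibly randomized estimate satisfies*

$$
\sup_{\mathcal F_1(d,s,m,\rho,\delta)}\mathbb E\operatorname{error}_\delta(\widehat u,\widehat v)\ge c\,\psi(m,N\delta^2\rho^2).
$$

*The constant is absolute, and the bound holds already for Gaussian laws with $\Sigma_x=I$.*

The construction hides the top direction among at most $m+1$ coordinates. The other directions in those coordinates are tilted by an angle of order $\eta$ toward random dense vectors. The tilts are too weak to estimate, so an error much below $\eta^2$ requires finding the one direction that is not tilted.

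The data carry information of order $\nu\eta^4$ about that direction through its correlation, and $\nu^2\eta^4/d$ through the absence of a tilt. Finding it requires information of order $h(m)$. Balancing these quantities gives the second term of $\psi$. For $m=1$, this term is present even if the top direction is known to be $e_1$ or $e_2$.

### 3.2 Estimation of the top-$L$-dim canonical directions

Algorithm 1 matches the lower bound for every fixed $L$.

**Theorem 2.** *Assume (C1), (C2) and $\rho_L>0$. For every $\delta\in(0,1)$, the output of Algorithm 1 satisfies*

$$
\mathbb E\operatorname{error}_\delta(\widehat U,\widehat V)\le C\,\psi(L_\delta-L,\ N\delta^2\rho_L^2).
$$

The algorithm uses only $s$ and $L$, so the same estimate serves every $\delta$. The near-tied directions may be arbitrary dense vectors. Even so, Lemma A.2 shows that the sparse vectors competing with the truth have complexity $h(L_\delta)$, as they would if the enlarged space were spanned by coordinate vectors.

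**Corollary 1.** *Let $d\ge L+3$, $L+1\le s\le d$, $0\le m\le d-L$ and $\rho,\delta\in(0,1/2]$. With $\nu=N\delta^2\rho^2$,*

$$
c\,\psi(m,\nu)\le\inf_{\widehat U,\widehat V}\ \sup_{\mathcal F_L(d,s,m,\rho,\delta)}\mathbb E\operatorname{error}_\delta(\widehat U,\widehat V)\le C\,\psi(m,\nu).
$$

*In particular, for $m=d-L$ the minimax risk has order*

$$
\left[\left\{1\wedge\frac{s\log(ed/s)}{\nu}\right\}\left\{1\wedge\frac d\nu\right\}\right]^{1/2}.
$$

For $\nu\ge h(d)$, the usual sparse rate thus survives exactly when $h(m)(d\wedge\nu)=O\{h(d)^2\}$. With unrestricted near-ties, a small risk $\varepsilon$ requires $\nu$ of order $\min\{h(d)/\varepsilon^2,\sqrt{dh(d)}/\varepsilon\}$, against $h(d)/\varepsilon$ with a gap.

Square roots of products of dimensions also occur in the unbalanced singular subspace bounds of Cai and Zhang (2018). There they are second-order terms in the unsquared error. Here the product enters the squared error and remains of leading order as $N\to\infty$.

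### 3.3 Estimation in polynomial time

For $L=1$, consider a relaxation of the type used by d'Aspremont et al. (2007) and Gao et al. (2017):

$$
\widehat F\in\arg\max\Big\{\operatorname{tr}(\widehat AF):F\succeq0,\ \operatorname{tr}(\widehat BF)\le1,\ \sum_{i,j}|F_{ij}|\le2s/\gamma\Big\}.\tag{3.1}
$$

Draw a unit eigenvector of $\widehat F$ with probability proportional to its eigenvalue, and return its two blocks. If $\widehat F=0$, return arbitrary vectors.

We compare our problem with the *sparse spike problem* $\mathrm{SS}(k,s,\lambda)$. Its input is $\lambda ww^{\mathsf T}+\Gamma$, where $\Gamma$ is a $k\times k$ matrix of independent standard normal entries. For every $s$-sparse unit vector $w$, a solver must output $\widehat w$ with $\sin\angle(\widehat w,w)\le0.1$ with probability at least $0.9$. Running time is counted in real arithmetic with Gaussian sampling.

**Theorem 3.** *Take the parameters of Theorem 1, and let $\nu=N\delta^2\rho^2$.*

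*(i) The estimate from (3.1) has risk at most $Cs\sqrt{\log d/\nu}$ over $\mathcal F_1(d,s,m,\rho,\delta)$.*

*(ii) Suppose $2\le k\le\min(m+1,d/2,N)$, $\lambda>0$ and $\lambda^2\le\nu\le d/\lambda^2$. Any estimate with risk at most $c\lambda/\sqrt\nu$ over this class yields a solver for $\mathrm{SS}(k,s,\lambda)$. The solver calls the estimate once and uses additional time polynomial in $N$ and $d$.*

For fixed $\varepsilon>0$, the problem $\mathrm{SS}(s^3,s,s^{1-\varepsilon})$ is believed to have no polynomial-time solver. The planted clique reductions of Ma and Wu (2015) and Brennan et al. (2018) are the standard evidence.

Suppose this belief is correct. Let $s\to\infty$ with $N$ and $d$ polynomial in $s$, $m\wedge N\ge s^3$ and $s^2\le\nu\le d/s^2$. Then no polynomial-time estimate has risk $o(s^{1-\varepsilon}/\sqrt\nu)$, although the minimax risk has order $\sqrt{s\log s/\nu}$. This conditional separation holds even when $\nu$ is an arbitrarily large fixed power of $s$. By contrast, in the model of Gao et al. (2017), which has no residual correlations, the computational barrier disappears once $N\rho^2$ exceeds a multiple of $s^2\log d$.

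## 4. Concluding Remarks

For dense directions, a gap-free bound has the same form as a bound with a gap. For sparse directions it has an additional term, which we have determined for every number of near-ties. We have not tracked the dependence on $L$ or on the conditioning of the covariances, and the lower bound does not cover correlations near one. Algorithm 1 uses full covariance matrices. Whether its accuracy can be reached with vector-sized messages remains open.

## Appendix A. Some Technical Lemmas

Write $h_s$ for $h$ when the sparsity varies. The function $h_s(m)$ is concave and nondecreasing in each of $s$ and $m$, and vanishes when either is zero. Multiplying either argument by $a\ge1$ therefore multiplies it by at most $a$. Also, $\log(em)\le h_s(m)\le m$ for $m,s\ge1$.

The first lemma collects two standard tools.

**Lemma A.1.** *(i) For $k\ge2$ and $s\ge1$, there is a set $\mathcal W\subset\mathbb R^k$ of at least two $s$-sparse unit vectors, with pairwise inner products in $[0,3/4]$ and $\log|\mathcal W|\ge ch_s(k)$.*

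*(ii) If a rule identifies $w\in\mathcal W$ with probability at least $0.95$ under each law $\mathbb P_w$, then $\max_w\mathrm{KL}(\mathbb P_w\|\mathbb P_0)\ge\frac12\log|\mathcal W|$ for every law $\mathbb P_0$.*

*Proof.* (i) For $k<4$, use $e_1,e_2$. Otherwise let $j=s\wedge\lfloor k/4\rfloor$. Lemma 4.10 of Massart (2007) gives at least $\exp\{cj\log(k/j)\}$ binary vectors of weight $j$ with pairwise Hamming distances above $j/2$. Divide them by $\sqrt j$.

(ii) Draw $w$ uniformly. Correct identification has probability at least $0.95$ when the data follow $\mathbb P_w$, and probability $1/|\mathcal W|$ when they follow $\mathbb P_0$. By data processing, the average divergence is at least $0.95\log|\mathcal W|-0.2\ge\frac12\log|\mathcal W|$. ∎

The next lemma uses a block decomposition familiar from compressed sensing (Candès et al., 2006).

**Lemma A.2.** *Let $M$ have $\|M\|\le1$ and rank at most $k$, where $k\ge1$. There is a subset $\mathcal N$ of the unit ball with $\log|\mathcal N|\le Ch_s(k)$ such that*

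$$\{Mw:\|w\|\le1,\ \|w\|_0\le s\}\subset3\operatorname{conv}\mathcal N.$$

*Proof.* The unit ball of a $j$-dimensional space has a $1/2$-net with at most $5^j$ points, and it lies in twice the convex hull of that net. We always add the origin to $\mathcal N$. This settles the case $k\le s$.

Let $k>s$. Give each column of $M$ a weight equal to its squared norm. The weights are at most one and sum to at most $k$. Starting from singletons, merge two groups of columns whenever their combined weight is at most one. At the end, any two groups have combined weight above one, so there are at most $2k$ groups. Add empty groups to make exactly $2k$.

The support of $w$ lies in a union $J$ of $s$ groups. The submatrix $M_J$ has $\|M_J\|\le1$ and $\|M_J\|_F^2\le s$. Split its decreasing nonzero singular values into consecutive blocks of length $s$, the last possibly shorter. Let $a_i$ be the largest value in block $i$. For $i\ge2$, $a_i^2$ is at most the mean square of the preceding block, so $\sum_i a_i^2\le2$.

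Write $Mw=\sum_i z_i$, where $z_i$ lies in the span of the left singular vectors of block $i$. The Cauchy–Schwarz inequality gives $\sum_i\|z_i\|\le\sqrt2$. Let $\mathcal N$ combine the $1/2$-nets of all these spans, over all $J$. Then $Mw\in2\sqrt2\operatorname{conv}\mathcal N$ and $|\mathcal N|\le1+\binom{2k}{s}k5^s$. ∎

Put $H=B^{-1/2}AB^{-1/2}$. Its eigenvalues are $\pm\rho_\ell$. Let $\Pi$ project onto its eigenvectors $B^{1/2}(u_\ell^*,v_\ell^*)/\sqrt2$ with $\ell\le L_\delta$, and let $\Pi^\perp=I-\Pi$.

**Lemma A.3.** *If $W\in\mathbb R^{2d\times L}$ has rank $L$ and blocks $U,V$, then*

$$
\operatorname{error}_\delta(U,V)\le9\sup_{0\ne w\in\operatorname{col}(W)}\frac{\|\Pi^\perp B^{1/2}w\|^2}{\|B^{1/2}w\|^2}.
$$

*Proof.* Call the supremum $r^2$. We may assume $r\le1/3$. Take $w=(u,v)$ in the column space with $\|B^{1/2}w\|=1$. The upper block of $\Pi B^{1/2}w$ has norm at least $\sqrt{(1-r^2)/2}\ge2/3$. It lies in the span of $\{\Sigma_x^{1/2}u_\ell^*:\ell\le L_\delta\}$ and is within distance $r$ of $\Sigma_x^{1/2}u$. Hence $\|\Sigma_x^{1/2}u\|\ge1/3$, so $U$ has rank $L$, and the ratio defining the error is at most $9r^2$. The argument for $v$ is the same. ∎

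## Appendix B. Proof of Theorem 1

Let $x$ and $\xi$ be independent $N(0,I_d)$ vectors, and let $y=\Theta x+\xi$ with $\|\Theta\|\le1$. The pair $(x,y/\sqrt2)$ satisfies (C1), and we suppress this known rescaling. A singular value $\sigma$ of $\Theta$ gives the canonical correlation $\sigma/\sqrt{1+\sigma^2}$. The directions $u_\ell^*$ are the right singular vectors, and the $v_\ell^*$ are multiples of the left ones.

Let $f(t)=t^2/(1-t^2)$, and define positive numbers by

$$
\alpha^2=f(\rho),\qquad\beta^2=f\{(1-\delta)\rho\},\qquad g=\alpha^2-\beta^2,\qquad\theta=g/\beta.
$$

Since $f'\le4\rho$ on $[0,\rho]$ and $\beta\ge\rho/2$, we have

$$
g\le4\delta\rho^2,\qquad\theta\le8\delta\rho,\qquad\theta^2/g\le8.\tag{B.1}
$$

For $m\ge1$, take an integer $k$ with $2\le k\le\min(m+1,d/2)$, and let $q=d-k$. Fix $C_0=200$ and $C_1=10C_0^2$. For small $\eta>0$, put $\alpha'=(\alpha^2-C_1g\eta^2)^{1/2}$ and $\kappa=\alpha-\alpha'$. Then $\kappa\le C_1\theta\eta^2$. For an $s$-sparse unit vector $w\in\mathbb R^k$, define $P_w=I_k-ww^{\mathsf T}$ and

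$$
\Theta_{w,G}=\begin{pmatrix}\alpha ww^{\mathsf T}+\alpha'P_w&0\\ \eta\theta GP_w&\beta I_q\end{pmatrix}.
$$

Let $G\in\mathbb R^{q\times k}$ have independent $N(0,1/q)$ entries, and let $\mathbb P_w$ be the law of the sample averaged over $G$.

Split the $N\times d$ data matrices after column $k$, as $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$. With $Z=Y_2-\beta X_2$, the model reads

$$
Y_1=\alpha'X_1+\kappa X_1ww^{\mathsf T}+\Xi_1,\qquad Z=\eta\theta X_1P_wG^{\mathsf T}+\Xi_2,\tag{B.2}
$$

where $\Xi_1,\Xi_2$ are standard Gaussian matrices. The reference law $\mathbb P_0$ has the same law of $X$, and

$$
Y_1=\alpha'X_1+\Xi_1,\qquad Z=\eta\theta X_1G^{\mathsf T}+\Xi_2.\tag{B.3}
$$

Under both laws, $Y_1$ and $Z$ are independent given $X$. Write $\nu=N\delta^2\rho^2$. The next two lemmas are proved in Appendix F.

**Lemma B.1.** *There is an absolute constant $c_*>0$ with the following property. Suppose $\eta\le c_*$, $\nu\eta^2\le c_*d$, and an estimate has risk at most $c_*\eta^2$ over the Gaussian laws in $\mathcal F_1(d,s,m,\rho,\delta)$ with $\Sigma_x=I$. Then, for every $s$-sparse unit $w$,*

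$$\mathbb P_w\{\sin\angle(\widehat u,(w,0))\le0.1\}\ge0.95.$$

**Lemma B.2.** *The contributions of $Y_1$ and $Z$ to $\mathrm{KL}(\mathbb P_w\|\mathbb P_0)$ are at most $C\nu\eta^4$ and $C\nu^2\eta^4/d$, respectively.*

*Proof of Theorem 1.* We bound the risk below by each term of $\psi$ separately.

For $m\ge1$, take $k=\min(m+1,\lfloor d/2\rfloor)$. Then $k\ge m/2$, so $h(k)\ge h(m)/2$. Set

$$
\eta^2=c_1\min\left\{1,\frac{\sqrt{h(k)(d\wedge\nu)}}{\nu}\right\}.
$$

Since $h(k)\le d$, the conditions on $\eta$ in Lemma B.1 hold for small $c_1$. Suppose the maximal risk is at most $c_*\eta^2$. The lines in the packing of Lemma A.1 are separated by angles of at least $\arccos(3/4)>2\arcsin(0.1)$. The nearest line to $\widehat u$ therefore identifies $w$ with probability at least $0.95$. Lemmas A.1 and B.2 give

$$
ch(k)\le C\nu\eta^4(1+\nu/d)\le2Cc_1^2h(k),
$$

which fails for small $c_1$. The maximal risk thus exceeds $c_*\eta^2$.

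The other term follows from the usual local packing argument (as in Vu and Lei, 2013). Take the packing of $(s-1)$-sparse vectors in $\mathbb R^{d-1}$. Its logarithmic size is at least $ch(d)$. For $\eta\le1$, put

$$
\bar w=(\sqrt{1-\eta^2},\eta w),\qquad\Theta=\beta I+(\alpha-\beta)\bar w\bar w^{\mathsf T}.
$$

These laws have $\rho_1=\rho$ and $L_\delta=1$, so they lie in the class for every $m$. The error is at least $\sin^2\angle(\widehat u,\bar w)$, and distinct vectors $\bar w$ have sine distance at least $\eta/2$. By Markov's inequality, a risk of at most $\eta^2/400$ permits identification with probability $0.95$.

The divergence from the law with $\bar w=e_1$ is $N(\alpha-\beta)^2\eta^2\le C\nu\eta^2$. For $\eta^2=c_2\min\{1,h(d)/\nu\}$ with $c_2$ small, this contradicts Lemma A.1. The larger of the two lower bounds is at least $c\psi(m,\nu)$. ∎

## Appendix C. Proof of Theorem 2

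We may assume that $N$ is even. Put $\Delta=\delta\rho_L$, $\nu=N\Delta^2$ and $m=L_\delta-L$. For $j=1,2$, define

$$
E_j=B^{-1/2}(\widehat A_j-A)B^{-1/2},\qquad D_j=B^{-1/2}(\widehat B_j-B)B^{-1/2},
$$

and let $E,D$ be their averages. Let $\mathcal M$ contain these six matrices and the four products $\tau M_1BM_2$ with $M_j\in\{E_j,D_j\}$.

For a set $J$ of $2s$ coordinates, let

$$\mathcal V_J=\operatorname{span}\{MB^{1/2}e_i:i\in J,\ M\in\{I,\Pi,B,BH\}\}.$$

Let $\mathcal K$ be the union of the unit balls of these spaces, and let $\mathcal K_0=\{\Pi B^{1/2}w:\|w\|\le1,\ \|w\|_0\le2s\}$.

**Lemma C.1.** *There is a constant $C_2$ such that, if $t\ge1$ and $th(d)\le N$, the following holds with probability at least $1-Ce^{-t}$. For all $M\in\mathcal M$,*

$$
\sup_{a,b\in\mathcal K}|a^{\mathsf T}Mb|\le\epsilon:=C_2t\sqrt{\frac{h(d)}N},\qquad\sup_{a,b\in\mathcal K_0}|a^{\mathsf T}Mb|\le\epsilon_0:=C_2t\sqrt{\frac{h(L_\delta)}N}.
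$$

*Proof of Theorem 2.* We show that, for each $t\ge1$, the error is at most $Ct^4\psi(m,\nu)$ with probability at least $1-Ce^{-t}$. Integration then gives the theorem.

The error never exceeds one, so we may assume $t^2\sqrt{h(d)/N}\le c\Delta$ for a small $c$. We work on the event of Lemma C.1. Since $\tau\epsilon\le Ct$, we have

$$\epsilon+\tau\epsilon^2\le c'\Delta,\tag{C.1}$$

where $c'$ can be made as small as needed.

*Step 1: feasible matrices.* For a feasible $W$ with row support in $J$, put $\Phi=B^{1/2}W$. Then

$$\Phi^{\mathsf T}(I+D)\Phi=I,\qquad\Lambda=\Phi^{\mathsf T}(H+E)\Phi.$$

The squared singular values of $\Phi$ lie in $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$. In particular, the feasible set is compact, and $W$ and $\Lambda$ are bounded by constants.

For a unit $a\in\mathbb R^L$, both $\Pi\Phi a$ and $\Pi^\perp\Phi a$ lie in $\mathcal V_J$, and $\Pi\Phi a\in C\mathcal K_0$. Hence

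$$
\|\Phi^{\mathsf T}M\Phi\|\le C\min\{\epsilon,\ \epsilon_0+\epsilon\|\Pi^\perp\Phi\|_F\},\qquad M\in\mathcal M.\tag{C.2}
$$

Define $S(\Phi)=H\Phi-\Phi\Lambda$ and

$$
\chi(\Phi)=\tau\operatorname{tr}\{(E_1\Phi-D_1\Phi\Lambda)^{\mathsf T}B(E_2\Phi-D_2\Phi\Lambda)\}.
$$

Expanding shows that $\chi$ is a signed sum of four terms $\operatorname{tr}(\Phi^{\mathsf T}M\Phi\Lambda^i)$, with $M\in\mathcal M$ and $i\in\{0,1,2\}$. Thus $|\chi|$ also obeys the bound in (C.2).

We have $R_j=B^{1/2}(S+E_j\Phi-D_j\Phi\Lambda)$. The columns of $BS$ lie in $\mathcal V_J$, so the cross terms in $\operatorname{tr}(R_1^{\mathsf T}R_2)$ are at most $C\epsilon\|S\|_F$ in absolute value. Consequently,

$$
\tfrac\gamma2\tau\|S\|_F^2-C\tau\epsilon^2\le\tau\operatorname{tr}(R_1^{\mathsf T}R_2)-\chi\le2\tau\|S\|_F^2+C\tau\epsilon^2.\tag{C.3}
$$

*Step 2: comparison with the truth.* Let $\Phi^*$ have columns $B^{1/2}(u_\ell^*,v_\ell^*)/\sqrt2$ for $\ell\le L$, and let $\Lambda^*=\operatorname{diag}(\rho_1,\dots,\rho_L)$. Then $H\Phi^*=\Phi^*\Lambda^*$. By (C2), $\|\Phi^{*\mathsf T}M\Phi^*\|\le C\epsilon_0$ for $M\in\mathcal M$. The matrix

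$$\Phi_0=\Phi^*(I+\Phi^{*\mathsf T}D\Phi^*)^{-1/2}$$

is therefore feasible. It satisfies $\Pi^\perp\Phi_0=0$ and $\|\Lambda_0-\Lambda^*\|+\|S(\Phi_0)\|_F\le C\epsilon_0\le C\epsilon$.

Let $\widehat\Phi,\widehat\Lambda$ correspond to the maximizer, and put $r=\|\Pi^\perp\widehat\Phi\|_F$. Optimality and (C.3) give

$$
\operatorname{tr}\Lambda_0-\operatorname{tr}\widehat\Lambda+\tfrac\gamma2\tau\|S(\widehat\Phi)\|_F^2\le|\chi(\widehat\Phi)-\chi(\Phi_0)|+C\tau\epsilon^2.\tag{C.4}
$$

*Step 3: the residual controls $r$.* By (C.2) and (C.4),

$$\operatorname{tr}\widehat\Lambda\ge\sum_{\ell\le L}\rho_\ell-C(\epsilon+\tau\epsilon^2).$$

The orthonormal polar factor $O$ of $\widehat\Phi$ satisfies $\|\widehat\Lambda-O^{\mathsf T}HO\|\le C\epsilon$. By interlacing, the $\ell$-th largest eigenvalue of $\widehat\Lambda$ is at most $\rho_\ell+C\epsilon$. Together with (C.1), these bounds show that $\widehat\Lambda\succeq(\rho_L-\Delta/2)I$.

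On the range of $\Pi^\perp$, the eigenvalues of $H$ are at most $\rho_L-\Delta$. Diagonalizing $\widehat\Lambda$ now yields

$$\|S(\widehat\Phi)\|_F\ge\|\Pi^\perp S(\widehat\Phi)\|_F\ge\Delta r/2.\tag{C.5}$$

*Step 4: the correlation controls $r$.* Set $\zeta=\epsilon_0$ if $m\ge1$, and $\zeta=0$ if $m=0$. We claim that

$$
\operatorname{tr}\Lambda_0-\operatorname{tr}\widehat\Lambda\ge\Delta r^2-C(\zeta+r\epsilon),\qquad|\chi(\widehat\Phi)-\chi(\Phi_0)|\le C(\zeta+r\epsilon).\tag{C.6}
$$

We use the identity, valid for all feasible $\Phi$,

$$
\operatorname{tr}\Lambda=L\rho_L+\operatorname{tr}\{\Phi^{\mathsf T}(H-\rho_LI)\Phi\}+\operatorname{tr}\{\Phi^{\mathsf T}(E-\rho_LD)\Phi\}.\tag{C.7}
$$

Suppose first that $m\ge1$. The second claim follows from (C.2). For the first, the spectral decomposition of $H$ gives

$$
\operatorname{tr}\{\widehat\Phi^{\mathsf T}(H-\rho_LI)\widehat\Phi\}\le\|\widehat\Phi\|^2\sum_{\ell\le L}(\rho_\ell-\rho_L)-\Delta r^2.
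$$

The constraint and (C.2) imply $\|\widehat\Phi\|^2\le1+C(\epsilon_0+r\epsilon)$. Substitute into (C.7), bound its last term by (C.2), and use $\operatorname{tr}\Lambda_0\ge\operatorname{tr}\Lambda^*-C\epsilon_0$.

Suppose next that $m=0$. The columns of $\Phi_0$ span the range of $\Pi$, so $\widehat\Phi=\Phi_0T+\Phi_\perp$, with $\Phi_\perp=\Pi^\perp\widehat\Phi$. Multiplying $\Phi_0$ on the right by an orthogonal matrix preserves feasibility, $\operatorname{tr}\Lambda_0$ and $\chi(\Phi_0)$. We may therefore take $T$ symmetric and positive semidefinite. The constraint gives

$$\|T^2-I+\Phi_\perp^{\mathsf T}\Phi_\perp\|\le Cr\epsilon.\tag{C.8}$$

Since $r\le C$, it follows that $\|T-I\|\le Cr$. Each column of $\widehat\Phi-\Phi_0=\Phi_0(T-I)+\Phi_\perp$ is thus a sum of two vectors in $Cr\mathcal K$. Hence, for $M\in\mathcal M$,

$$
\|\widehat\Phi^{\mathsf T}M\widehat\Phi-\Phi_0^{\mathsf T}M\Phi_0\|\le Cr\epsilon,\qquad\|\widehat\Lambda-\Lambda_0\|\le Cr.\tag{C.9}
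$$

With (C.2) and the four-term expansion of $\chi$, this proves the second claim.

The matrix $H_0=\Phi_0^{\mathsf T}(H-\rho_LI)\Phi_0$ is positive semidefinite. By (C.8),

$$
\operatorname{tr}\{\widehat\Phi^{\mathsf T}(H-\rho_LI)\widehat\Phi\}\le\operatorname{tr}(H_0T^2)-\Delta r^2\le\operatorname{tr}H_0+Cr\epsilon-\Delta r^2.
$$

Now (C.7) and (C.9) prove the first claim.

*Step 5: conclusion.* Combining (C.4)–(C.6), we obtain

$$(\Delta+\gamma\tau\Delta^2/8)r^2\le C(\zeta+r\epsilon+\tau\epsilon^2).$$

Since $Cr\epsilon\le\Delta r^2/2+C'\epsilon^2/\Delta$, it follows that

$$r^2\le C\left\{\frac{\epsilon^2}{\Delta^2}+\frac{\zeta}{\Delta(1+\tau\Delta)}\right\}.$$

If $d\le N$, then $\tau\Delta=\sqrt{\nu/d}$. If $d>N$, then $d>\nu$. In both cases, $(1+\tau\Delta)^{-1}\le\sqrt{(d\wedge\nu)/\nu}$. Moreover, $h(L+m)\le(L+1)h(m)$ for $m\ge1$. Therefore

$$r^2\le Ct^2\,\frac{h(d)+\sqrt{h(m)(d\wedge\nu)}}{\nu}.$$

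By Lemma A.3, the error is at most $\min(1,18r^2)$. ∎

## Appendix D. Proof of Corollary 1

The upper bound follows from Theorem 2, because $\psi$ is nondecreasing in $m$ and nonincreasing in $\nu$.

For the lower bound, take the laws constructed in Appendix B with dimension $d'=d-L+1\ge4$ and sparsity $s'=s-L+1\ge2$. Append $L-1$ independent Gaussian coordinate pairs with unit variances and correlation $3/4$. Each law that belonged to $\mathcal F_1(d',s',m,\rho,\delta)$ becomes a member of $\mathcal F_L(d,s,m,\rho,\delta)$.

Any $L$-dimensional estimated space contains a nonzero vector that vanishes on the appended coordinates. Its error in the original model is at most the error of the space. The proof of Theorem 1 therefore applies. Since $d'\ge d/L$ and $s'\ge s/L$, the rate changes only by a factor depending on $L$.

The last statement follows from $h(d)/(L+1)\le h(d-L)\le h(d)\le d$. ∎

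## Appendix E. Proof of Theorem 3

(i) We may assume $\log d\le N$. Let $\omega$ be $2s/\gamma$ times the largest absolute entry of $\widehat A-A$ and $\widehat B-B$. Bernstein's inequality gives $\mathbb E\omega\le Cs\sqrt{\log d/N}$.

Put $w^*=(u_1^*,v_1^*)/\sqrt2$. The matrix $w^*w^{*\mathsf T}/(1+\omega)$ is feasible in (3.1), and its objective value is at least $\rho_1-2\omega$. Thus

$$\operatorname{tr}(A\widehat F)\ge\rho_1-3\omega,\qquad\operatorname{tr}(B\widehat F)\le1+\omega.$$

Since $\rho_1I-H\succeq\delta\rho_1\Pi^\perp$, we obtain

$$
\delta\rho_1\operatorname{tr}(\Pi^\perp B^{1/2}\widehat FB^{1/2})\le\operatorname{tr}\{(\rho_1B-A)\widehat F\}\le4\omega.
$$

If $\omega\le\rho_1/6$, then $\operatorname{tr}\widehat F\ge\operatorname{tr}(A\widehat F)/\rho_1\ge1/2$. The sampled unit vector $w$ has conditional second moment $\widehat F/\operatorname{tr}\widehat F$, and $\|B^{1/2}w\|^2\ge\gamma$. Lemma A.3 bounds its conditional risk by $72\omega/(\gamma\delta\rho_1)$. This bound is trivial when $\omega>\rho_1/6$. Taking expectations proves (i).

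(ii) Use the construction of Appendix B with $\eta^2=c_3\lambda/\sqrt\nu$, where $c_3$ is small. The assumptions give $\eta^2\le c_3$ and $\nu\eta^2\le c_3\sqrt d$. Lemma B.1 therefore applies to any estimate with risk at most $c_*c_3\lambda/\sqrt\nu$.

Given $M=\lambda ww^{\mathsf T}+\Gamma$, draw a standard Gaussian matrix $X$. We have $\kappa\le Cc_3\lambda/\sqrt N$ and $\mathbb E\|X_1\|^2\le3(N+k)\le6N$. Hence $\kappa\|X_1\|<\lambda$ with probability at least $0.99$. On that event, set

$$
Y_1=\alpha'X_1+\frac\kappa\lambda X_1M+\Xi',
$$

where the columns of $\Xi'$ are independent $N(0,I-\kappa^2X_1X_1^{\mathsf T}/\lambda^2)$ vectors. Given $X$, this matrix has exactly the law in (B.2).

Generate $Z$ independently from (B.3), which does not involve $w$, and set $Y_2=Z+\beta X_2$. By Lemma B.2 and Pinsker's inequality, using this law for $Z$ changes the distribution of the sample by at most $C\nu\eta^2/\sqrt d\le Cc_3\le0.01$ in total variation.

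The simulated sample is thus within $0.02$ of $\mathbb P_w$. Apply the estimate and return the first $k$ coordinates of $\widehat u$. Dropping the other coordinates cannot increase the angle to $w$. By Lemma B.1, the solver succeeds with probability at least $0.93$. ∎

## Appendix F. Proof of Auxiliary Lemmas

### F.1 Proof of Lemma B.1

Since $k\le q$, we have $\mathbb E\|G\|\le2$, so $\|G\|\le C_0$ with probability at least $0.99$. We first study $\Theta=\Theta_{w,G}$ on this event.

Put $Q=(\alpha^2I-\Theta^{\mathsf T}\Theta)/g$. For $z=(a,b)\in\mathbb R^k\times\mathbb R^q$, direct expansion gives

$$
z^{\mathsf T}Qz=\|b-\eta GP_wa\|^2+\eta^2\{C_1\|P_wa\|^2-(1+\theta^2/g)\|GP_wa\|^2\}.
$$

By (B.1), the expression in braces lies between $0$ and $C_1\|a\|^2$. Thus $0\preceq Q\preceq2I$ for small $\eta$. Also $\Theta(w,0)=\alpha(w,0)$. It follows that $\rho_1=\rho$, and both top directions are proportional to $(w,0)$.

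On the $q$-dimensional space $a=0$, the quadratic form equals $\|z\|^2$. On the $k$-dimensional space $b=\eta GP_wa$, it is at most $C_1\eta^2\|z\|^2$. By the min–max principle, $Q$ has $k$ eigenvalues in $[0,C_1\eta^2]$ and $q$ eigenvalues in $[1,2]$. The latter correspond exactly to the canonical correlations that are at most $(1-\delta)\rho$. Hence $L_\delta=k\le m+1$, and the law belongs to the class.

Normalize $\widehat u=(a,b)$ to unit length, and let $\mathcal E$ denote the error of the estimate. The eigenvalue bounds give $\|Q\widehat u\|\le C_1\eta^2+2\sqrt{\mathcal E}$. The lower block of $Q\widehat u$ is $b-\eta GP_wa$. By the risk assumption and Markov's inequality, with probability at least $0.98$ we have both $\|G\|\le C_0$ and

$$\|b-\eta GP_wa\|\le C_1\eta^2+20\sqrt{c_*}\,\eta.\tag{F.1}$$

We next bound the same quantity below, using the untruncated Gaussian law of $G$. Condition on the data and on any randomness used by the estimate. This fixes $a$ and $b$. By (B.2), the rows of $G$ are conditionally independent Gaussian vectors with common covariance

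$$(qI+\eta^2\theta^2P_wX_1^{\mathsf T}X_1P_w)^{-1}.$$

Moreover,

$$\mathbb E(\eta^2\theta^2\|X_1\|^2/q)\le3\eta^2\theta^2(N+k)/q\le C(\nu\eta^2/d+\eta^2).$$

For small $c_*$, the conditional covariance is therefore at least $I/(2q)$ with probability at least $0.99$. In that case, the coordinates of $GP_wa$ are conditionally independent and have a common variance of at least $\|P_wa\|^2/(2q)$.

A $N(\mu,\sigma^2I_q)$ vector falls in a given ball of radius $t\sigma\sqrt q$ with probability at most $(t\sqrt e)^q$. This follows by multiplying its maximal density by the volume of the ball, since the unit ball has volume at most $(2\pi e/q)^{q/2}$. Taking $t=\sqrt2/250$, we find that, with unconditional probability at least $0.98$,

$$\|b-\eta GP_wa\|\ge\eta\|P_wa\|/250.\tag{F.2}$$

With probability at least $0.96$, (F.1), (F.2) and $\|G\|\le C_0$ all hold. They imply

$$
\|P_wa\|\le250(C_1\eta+20\sqrt{c_*}),\qquad\|b\|\le C_0\eta+C_1\eta^2+20\sqrt{c_*}\,\eta.
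$$

Finally, $\sin^2\angle(\widehat u,(w,0))=\|P_wa\|^2+\|b\|^2$, which is at most $0.01$ when $c_*$ is small enough. ∎

### F.2 Proof of Lemma B.2

Given $X$, the divergence for $Y_1$ is $\kappa^2\|X_1w\|^2/2$. Its expectation is $N\kappa^2/2\le C\nu\eta^4$.

Put $\sigma^2=\eta^2\theta^2/q$ and $\Omega=I+\sigma^2X_1P_wX_1^{\mathsf T}$. Given $X$, the $q$ columns of $Z$ are independent centered Gaussian vectors. Their covariance is $\Omega$ under $\mathbb P_w$ and $\Omega+\sigma^2X_1ww^{\mathsf T}X_1^{\mathsf T}$ under $\mathbb P_0$. With

$$t=\sigma^2w^{\mathsf T}X_1^{\mathsf T}\Omega^{-1}X_1w\le\sigma^2\|X_1w\|^2,$$

the conditional divergence equals

$$\frac q2\left\{\log(1+t)-\frac t{1+t}\right\}\le\frac{qt^2}4.$$

Since $\mathbb E\|X_1w\|^4\le3N^2$ and $q\ge d/2$, its expectation is at most $C\nu^2\eta^4/d$. ∎

### F.3 Proof of Lemma C.1

There are $\binom{2d}{2s}$ spaces $\mathcal V_J$, each of dimension at most $8s$. Taking their $1/2$-nets gives a subset $\mathcal N$ of the unit ball with $\mathcal K\subset2\operatorname{conv}\mathcal N$ and $\log|\mathcal N|\le Ch(d)$. Lemma A.2, applied to $\Pi B^{1/2}$ with sparsity $2s$, gives $\mathcal K_0\subset3\operatorname{conv}\mathcal N_0$ with $\log|\mathcal N_0|\le Ch(L_\delta)$. By bilinearity, it suffices to control pairs from these finite sets.

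For fixed $a,b$ and $M\in\{E_j,D_j\}$, the quantity $a^{\mathsf T}Mb$ averages $N/2$ independent centered variables. Each is a centered sum of two products of sub-Gaussian variables, so its sub-exponential norm is at most $C\|a\|\|b\|$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives, for $z>0$,

$$
\mathbb P\{|a^{\mathsf T}Mb|>C\|a\|\|b\|(\sqrt{z/N}+z/N)\}\le2e^{-z}.\tag{F.3}
$$

Take $z=t+2\log|\mathcal N|$ or $z=t+2\log|\mathcal N_0|$. Both are at most $CN$. Union bounds give the two assertions for $E_j,D_j$ and their averages, with $\sqrt t$ in place of $t$.

The four products vanish unless $d\le N$. In that case, (F.3) and a net of the unit sphere give $\|M_2\|\le C\sqrt{td/N}$ for $M_2\in\{E_2,D_2\}$, with probability at least $1-Ce^{-t}$. Condition on a second half of the sample for which this holds. For $b$ in either net, the vector $\tau BM_2b$ is then fixed and has norm at most $C\sqrt t$. Apply (F.3) to the independent first half, with the vectors $a$ and $\tau BM_2b$. The same union bounds finish the proof. ∎

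## References

Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017.

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*, 46, 2018.

E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59, 2006.

C. Chen and L. Zhu. Distributed estimation and gap-free analysis of canonical correlations. arXiv:2412.17792, 2024.

X. Chen, J. D. Lee, H. Li and Y. Yang. Distributed estimation for principal component analysis: an enlarged eigenspace analysis. *Journal of the American Statistical Association*, 117, 2022.

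A. d'Aspremont, L. El Ghaoui, M. I. Jordan and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 49, 2007.

B. Fu and D. Jiang. Minimax and adaptive transfer learning for sparse canonical correlation analysis. arXiv:2610.05735, 2026.

C. Gao, Z. Ma, Z. Ren and H. H. Zhou. Minimax estimation in sparse canonical correlation analysis. *Annals of Statistics*, 43, 2015.

C. Gao, Z. Ma and H. H. Zhou. Sparse CCA: adaptive estimation and computational barriers. *Annals of Statistics*, 45, 2017.

A. Gu, S. Kumar, K. Tian and C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

H. Hotelling. Relations between two sets of variates. *Biometrika*, 28, 1936.

S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.

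J. Lei and V. Q. Vu. Sparsistency and agnostic inference in sparse PCA. *Annals of Statistics*, 43, 2015.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41, 2013.
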